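# The inertial extragradient method without reformulation: sharp stepsize thresholds for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibrium problems arising from games are often rewritten with a strongly pseudomonotone bifunction before an extragradient method is applied. We determine what happens when this step is omitted. The bifunction is convex in its second variable, satisfies a Lipschitz-type condition with constant $L$, and is only equivalent to a $\gamma$-strongly pseudomonotone one. If it is monotone, the self-adaptive method with small inertia still converges $R$-linearly. In general the method can diverge. For inertia at most $1/4$ and large $\kappa=L/\gamma$, the largest safe constant stepsize has order $\kappa^{-1/2}/L$. The order is $\kappa^{-1/3}/L$ under a product form of the Lipschitz-type condition, and $\kappa^{-1/5}/L$ for unconstrained affine problems. The corresponding worst-case iteration counts have orders $\kappa^{3/2}$, $\kappa^{4/3}$ and $\kappa^{6/5}$, times $\log(1/\varepsilon)$. In the affine case we also find the exact asymptotic constant.

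**Keywords** Equilibrium problem · Inertial extragradient method · Equivalent bifunctions · Nikaido–Isoda function · $R$-linear rate

**Mathematics Subject Classification** 47J20 · 65K15 · 90C33 · 91A10

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a bifunction $f:H\times H\to\mathbb R$ vanishing on the diagonal. We study the equilibrium problem $EP(f,C)$:

$$\text{Find } u\in C \text{ such that } f(u,y)\ge 0\quad\forall y\in C. \tag{1}$$

This format contains variational inequalities and, through the function of Nikaido and Isoda (1955), Nash equilibrium problems.

The extragradient method of Korpelevich (1976) was carried over to (1) by Flåm and Antipin (1997) and Tran et al. (2008). Hai et al. (2024) combined it with inertia and a self-adaptive stepsize, and proved $R$-linear convergence for strongly pseudomonotone bifunctions of Lipschitz type. In two of their three experiments, however, the bifunction supplied by the game is not strongly monotone. Following Quoc and Muu (2012) and Muu and Quy (2015), they first replace it by $f(x,y)-\langle T(y-x),y-x\rangle$, with a matrix $T$ chosen by hand. This preserves the solutions but changes the iterates. Equivalences of this kind are studied by Bigi and Passacantando (2017).

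The algorithm needs no knowledge of the Lipschitz-type constants, but it is given a good reformulation. We ask whether it is enough that such a reformulation *exists*.

For mixed variational inequalities, the splitting of Tseng (2000) needs only the sum of the two operators to be monotone. Analyses of the extragradient method ask that the Lipschitz operator itself be monotone; see Tran-Dinh and Nguyen-Trung (2024, Table 1). Upadhyaya et al. (2025, Example B.2) show divergence when the implicit operator is not a subdifferential, which is a different obstruction. The closest observation we know is in the preprint *Correcting best responses* (2026, Example B.1): in a monotone quadratic game, one extragradient step can increase the distance to the solution. That example concerns a single step in the Euclidean norm. We know of no earlier determination of the stepsizes that remain safe.

In this work we first show that no reformulation is needed when $f$ is monotone and the inertia is small. Without monotonicity, the answer depends on the regularity of $f$. Let $L$ be the Lipschitz-type constant, $\gamma$ the modulus of the unknown reformulation, and $\kappa=L/\gamma$. For constant stepsizes $\lambda$, inertia $\rho\in[0,1/4]$ and large $\kappa$, we prove upper and lower bounds of the following orders.

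| Class of problems | Largest safe $\lambda L$ | Iterations with the best $\lambda$ |
|---|---|---|
| Lipschitz-type | $\kappa^{-1/2}$ | $\kappa^{3/2}\log(1/\varepsilon)$ |
| Lipschitz-type in product form | $\kappa^{-1/3}$ | $\kappa^{4/3}\log(1/\varepsilon)$ |
| Affine and unconstrained | $\kappa^{-1/5}$ | $\kappa^{6/5}\log(1/\varepsilon)$ |

For a strongly pseudomonotone $f$ and small inertia, in contrast, $\lambda L$ can be a constant and $O(\kappa\log(1/\varepsilon))$ iterations suffice. In the last row the threshold is asymptotic to $2\kappa^{-1/5}$ when $\rho=0$. The self-adaptive rule does not detect the instability: for every choice of its parameters with $\rho\le1/4$, it diverges on some strongly monotone two-player quadratic game.

Section 2 fixes the terminology. Section 3 proves the convergence results and their sharpness. Section 4 treats affine problems and games, and Sect. 5 returns to the two models above.

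## 2 Preliminaries

Throughout, every bifunction vanishes on the diagonal and is convex and lower semicontinuous in its second variable. Being finite, it is then continuous and subdifferentiable in that variable. Put

$$D(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

We say that $f$ is:

(i) monotone on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$, and $\gamma$-strongly monotone if this sum is at most $-\gamma\|x-y\|^2$;

(ii) $\gamma$-strongly pseudomonotone on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$ for $x,y\in C$;

(iii) of Lipschitz type with constant $L$ if $D(x,y,z)\le\frac L2(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z\in H$.

The usual condition with constants $c_1,c_2$ gives (iii) with $L=2\max\{c_1,c_2\}$.

For $x\in C$, the diagonal subdifferential relative to $C$ is the nonempty set

$$A_f(x)=\{w\in H: f(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$

A point $u$ solves (1) exactly when $0\in A_f(u)$.

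**Definition 2.1** Two bifunctions $f$ and $\tilde f$ are *equivalent* if $A_f=A_{\tilde f}$ on $C$.

If $|f(x,y)-\tilde f(x,y)|\le \mathrm{const}\cdot\|x-y\|^2$, then $f(x,\cdot)$ and $\tilde f(x,\cdot)$ have the same directional derivatives at $x$. Hence $f$ and $\tilde f$ are equivalent. This covers the reformulation described in Sect. 1.

Write $\Pi_\lambda(x;t)=\operatorname{argmin}_{y\in C}\{\lambda f(x,y)+\frac12\|y-t\|^2\}$. By the optimality condition, $p=\Pi_\lambda(x;t)$ if and only if $p\in C$ and

$$\lambda\big(f(x,y)-f(x,p)\big)\ge\langle t-p,y-p\rangle\quad\forall y\in C. \tag{2}$$

**Lemma 2.1** *If $v=\Pi_\lambda(x;t)$ and $p=\Pi_\lambda(v;t)$, then $\|v-p\|^2\le\lambda D(x,v,p)$.*

*Proof* Add (2) for $v$, with $y=p$, to (2) for $p$, with $y=v$. ∎

The next lemma is the energy argument of Alvarez and Attouch (2001), in a form close to that of Hai et al. (2024).

**Lemma 2.2** *Let $0<\beta\le3/4$, $0<\delta\le1/8$, $0\le\rho\le\beta/3$ and $t_n=u_n+\rho(u_n-u_{n-1})$. Suppose that*

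$$(1+\delta)\|u_{n+1}-u\|^2\le\|t_n-u\|^2-\beta\|t_n-u_{n+1}\|^2\quad\forall n\ge N. \tag{3}$$

*Then $\|u_n-u\|^2\le6(1+\delta)^{N-n}\max\{\|u_{N-1}-u\|^2,\|u_N-u\|^2\}$ for $n\ge N$.*

*Proof* Let $r_n=\|u_n-u\|^2$, $\Delta_n=\|u_n-u_{n-1}\|^2$ and $V_n=r_n-\rho r_{n-1}+\frac{2\beta}3\Delta_n$. We have

$$\|t_n-u\|^2=(1+\rho)r_n-\rho r_{n-1}+\rho(1+\rho)\Delta_n,\qquad \|t_n-u_{n+1}\|^2\ge(1-\rho)(\Delta_{n+1}-\rho\Delta_n).$$

Since $\rho(1+\rho)+\beta\rho(1-\rho)\le2\rho\le\frac{2\beta}3$ and $1-\rho\ge\frac34$, inequality (3) gives

$$V_n\ge V_{n+1}+\delta r_{n+1}+\tfrac{\beta}{12}\Delta_{n+1}\ge(1+\delta)V_{n+1}.$$

Finally, $r_{n-1}\le2r_n+2\Delta_n$ gives $V_n\ge r_n/2$, and $V_N\le3\max\{r_{N-1},r_N\}$. ∎

## 3 Convergence analysis

We recall the method of Hai et al. (2024), without its stopping test.

**Algorithm 3.1**

**Initialization.** Choose $u_0,u_1\in H$, $\lambda_1>0$, $\rho\in[0,1)$, $\mu\in(0,1)$ and a summable sequence $\tau_n\ge0$.

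**Step 1.** Compute

$$t_n=u_n+\rho(u_n-u_{n-1}),\qquad v_n=\Pi_{\lambda_n}(t_n;t_n),\qquad u_{n+1}=\Pi_{\lambda_n}(v_n;t_n). \tag{4}$$

**Step 2.** Let $D_n=D(t_n,v_n,u_{n+1})$. If $D_n\le0$, set $\lambda_{n+1}=\lambda_n+\tau_n$. Otherwise set

$$\lambda_{n+1}=\min\Big\{\frac{\mu(\|t_n-v_n\|^2+\|u_{n+1}-v_n\|^2)}{2D_n},\ \lambda_n+\tau_n\Big\}.$$

Increase $n$ by one and go to Step 1.

**Remark 3.1** If $f$ is of Lipschitz type, the quotient in Step 2 is at least $\mu/L$. Hence $\lambda_n$ converges to some $\lambda\in[\min\{\lambda_1,\mu/L\},\lambda_1+\sum\tau_n]$, as in Yang (2020). If $\lambda_1+\sum\tau_n\le\mu/L$, then $\lambda_{n+1}=\lambda_n+\tau_n$ for all $n$. In particular, every constant stepsize below $1/L$ is a special case of Algorithm 3.1.

We fix $0<\gamma\le L$, put $\kappa=L/\gamma$, and make the following assumptions.

**Condition 1**

(A1) $f$ is of Lipschitz type with constant $L$.

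(A2) $f$ is equivalent to a bifunction $\tilde f$ that is $\gamma$-strongly pseudomonotone on $C$.

(A3) $EP(f,C)$ has a solution $u$.

The algorithm has no access to $\tilde f$. Since $\tilde f(u,x)\ge0$ for $x\in C$, we have $\tilde f(x,u)\le-\gamma\|x-u\|^2$. Therefore

$$\langle w,x-u\rangle\ge\gamma\|x-u\|^2\quad\forall x\in C,\ w\in A_f(x). \tag{5}$$

In particular, $u$ is unique. We distinguish three nested classes of problems satisfying Condition 1:

- $\mathcal P_1(L,\gamma)$ consists of all of them.
- $\mathcal P_2(L,\gamma)$ consists of those with $D(x,y,z)\le L\|x-y\|\|y-z\|$ on $H$.
- $\mathcal P_3(L,\gamma)$ consists of those with $C=H$ finite-dimensional and $f(x,y)=\langle Px+Qy+r,y-x\rangle$, where $Q$ is symmetric positive semidefinite and $\|P-Q\|\le L$.

Affine problems with constraints fall under the second class. We attach to the classes the exponents

$$m_1=\tfrac32,\qquad m_2=2,\qquad m_3=3.$$

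When one iteration of (4) is considered, we abbreviate

$$t=t_n,\quad v=v_n,\quad p=u_{n+1},\quad d=t-p,\quad b=v-p,\quad s=\lambda_nL,\quad g=\lambda_n\gamma=s/\kappa.$$

We begin with the case in which the reformulation is unnecessary.

**Theorem 3.1** *Let Condition 1 hold, let $f$ be monotone on $C$, and let $0\le\rho\le(1-\mu)/15$. Then Algorithm 3.1 satisfies $\|u_n-u\|^2=O((1+\delta)^{-n})$, where $\delta=\frac{1-\mu}8\min\{1,\lambda\gamma\}$ and $\lambda=\lim\lambda_n$.*

*Proof* Put $\mu_n=\mu\lambda_n/\lambda_{n+1}$, so that $\mu_n\to\mu$. Add (2) for $v$, with $y=p$, to (2) for $p$, with $y=z\in C$. Bounding $D_n$ by Step 2, we get

$$\|p-z\|^2-\|t-z\|^2\le-(1-\mu_n)(\|t-v\|^2+\|b\|^2)+2\lambda_nf(v,z).$$

Instead of the usual choice $z=u$, take $z=(1-\alpha)u+\alpha v$ with $\alpha=(1-\mu)/4$. For $w\in A_f(z)$, monotonicity and (5) give

$$f(v,z)\le-f(z,v)\le-\langle w,v-z\rangle\le-\gamma\alpha(1-\alpha)\|v-u\|^2.$$

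Moreover,

$$\|p-z\|^2-\|t-z\|^2=(1-\alpha)(\|p-u\|^2-\|t-u\|^2)+\alpha(\|b\|^2-\|t-v\|^2).$$

For large $n$ we have $1-\mu_n-\alpha\ge\frac35(1-\mu)$ and $2\lambda_n\ge\lambda$. Hence

$$\|p-u\|^2\le\|t-u\|^2-(1-\mu)\Big[\tfrac35\|t-v\|^2+\tfrac35\|b\|^2+\tfrac{\lambda\gamma}4\|v-u\|^2\Big].$$

Now use $\|d\|^2\le3\|t-v\|^2+\frac32\|b\|^2$ and $\|p-u\|^2\le2\|b\|^2+2\|v-u\|^2$. This gives (3) with $\beta=(1-\mu)/5$, and Lemma 2.2 applies. ∎

The range of $\rho$ here contains that of Hai et al. (2024, Theorem 3.1), which lies in $[0,(1-\mu)/16]$.

Without monotonicity there is no useful sign for $f(v,z)$. We compare the output of a subproblem with a nearby point of the graph of $A_f$. The statement is in the spirit of Brøndsted and Rockafellar (1965), and the inner iteration in its proof is familiar from Nemirovski (2004).

**Lemma 3.1** *Assume (A1). Let $x,w\in H$ and $p\in C$ satisfy $f(x,y)-f(x,p)\ge\langle w,y-p\rangle$ for all $y\in C$. Then there is $z\in C$ with*

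$$\|z-p\|\le\|x-p\|,\qquad w+\tfrac{5L}2(p-z)\in A_f(z).$$

*Proof* Put $\lambda=2/(5L)$, $t=p+\lambda w$, $p_0=x$ and $p_{k+1}=\Pi_\lambda(p_k;t)$. By (2), $p_1=p$. Lemma 2.1 and (A1) give $\|p_{k+2}-p_{k+1}\|\le\frac12\|p_{k+1}-p_k\|$. Thus $p_k\to z\in C$ with $\|z-p\|\le\|x-p\|$.

The convex functions $\varphi_k=f(p_k,\cdot)-f(p_k,z)$ vanish at $z$. By (A1),

$$\varphi_k(y)\le f(z,y)+\tfrac L2(\|p_k-z\|^2+\|y-z\|^2)\quad\forall y\in H.$$

Convexity gives $-\varphi_k(p_{k+1})\le\varphi_k(2z-p_{k+1})$. The right side has upper limit at most $0$, because $f(z,\cdot)$ is continuous. Passing to the limit in (2), we obtain

$$\lambda^{-1}\langle t-z,y-z\rangle\le f(z,y)+\tfrac L2\|y-z\|^2\quad\forall y\in C.$$

Replace $y$ by $z+\alpha(y-z)$, use convexity, divide by $\alpha$ and let $\alpha\downarrow0$. It follows that $(t-z)/\lambda\in A_f(z)$. ∎

For a problem in $\mathcal P_3(L,\gamma)$, translate so that $u=0$ and set

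$$S=2\lambda_nQ,\quad M=\lambda_n(P-Q),\quad B=S+M,\quad \Sigma=\tfrac12(B+B^*),\quad W=(I+S)^{-1}.$$

Then $\|M\|\le s$, and $\Sigma\succeq gI$ by (5). If $s\le1/2$, we also have $\Sigma\preceq I+S$ and $\|(I+S-M)^{-1}\|\le2$.

**Lemma 3.2** *For a problem in $\mathcal P_3(L,\gamma)$ and $s\le1/2$, we have*

$$Bp=(I+E)d,\qquad E=M(I+S-M)^{-1}M,\qquad\|E\|\le2s^2. \tag{6}$$

*Moreover, with $G_n=I+M^*WM$,*

$$\langle G_nd,p\rangle\ge\tfrac g2\|p\|^2-5s\|d\|^2-2s^3\|d\|\|p\|. \tag{7}$$

*Proof* The two subproblems read $t-v=Sv+Mt$ and $t-p=Sp+Mv$. They are equivalent to $(I+S-M)b=-Md$ and $d=Bp+Mb$, which gives (6). Also

$$\|E-MWM\|=\|MWM(I+S-M)^{-1}M\|\le2s^3.$$

Let $y=WMd$. Then $\|y\|\le s\|d\|$ and $\langle\Sigma y,y\rangle\le\langle(I+S)y,y\rangle\le s^2\|d\|^2$. Since $M^*-M=2(\Sigma-B)$ and $\|Bp\|\le2\|d\|$,

$$\langle(MWM-M^*WM)d,p\rangle=2\langle y,\Sigma p-Bp\rangle\le\tfrac12\langle\Sigma p,p\rangle+(2s^2+4s)\|d\|^2.$$

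Inserting both estimates into $\langle\Sigma p,p\rangle=\langle(I+E)d,p\rangle$ yields (7). ∎

Thus the part of the error that is quadratic in $s$ is absorbed by a change of norm.

**Theorem 3.2** *Let $j\in\{1,2,3\}$, $m=m_j$ and $0\le\rho\le1/4$. Apply (4) to a problem in $\mathcal P_j(L,\gamma)$, with positive stepsizes $\lambda_n\to\lambda$ such that*

$$0<\lambda L\le2^{-11}\kappa^{-1/(2m-1)}.$$

*Then $\|u_n-u\|^2=O((1+\lambda\gamma/4)^{-n})$. If $\lambda_n\equiv\lambda$, then for all $n\ge1$*

$$\|u_n-u\|^2\le8(1+\lambda\gamma/4)^{1-n}\max\{\|u_0-u\|^2,\|u_1-u\|^2\}.$$

*Proof* For large $n$, and for all $n$ in the constant case, we have $\lambda/2\le\lambda_n\le2\lambda$. Then $s\le2^{-10}$ and $s^{2m}\le2^{-20}g$. We prove that

$$\langle d,p-u\rangle\ge\tfrac g4\|p-u\|^2-\tfrac18\|d\|^2, \tag{8}$$

in a modified inner product when $j=3$. Expanding $\|t-u\|^2=\|d+(p-u)\|^2$ then gives (3) with $\beta=3/4$ and $\delta=\lambda\gamma/4$, and Lemma 2.2 finishes the proof.

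Let $j\in\{1,2\}$ and $q=s^{m-1}\le1/32$. Lemma 2.1 gives $\|b\|\le q\|t-v\|$, so $\|b\|\le2q\|d\|$. Apply Lemma 3.1 with $x=v$ and $w=d/\lambda_n$. By (5), the resulting point $z$ satisfies

$$\langle d,z-u\rangle\ge g\|z-u\|^2+\tfrac{5s}2\langle z-p,z-u\rangle,\qquad\|z-p\|\le\|b\|.$$

With $R=\|p-u\|$ we have $\|z-u\|^2\ge R^2-2\|b\|R$ and $\langle z-p,z-u\rangle\ge-\|b\|R$. Since $g\le s$,

$$\langle d,p-u\rangle\ge gR^2-\|b\|\|d\|-\tfrac92s\|b\|R. \tag{9}$$

Here $\|b\|\|d\|\le\frac1{16}\|d\|^2$, and $\frac92s\|b\|R\le9s^m\|d\|R\le\frac1{16}\|d\|^2+324s^{2m}R^2$. This proves (8).

Let $j=3$ and $G=\lim G_n$, so that $I\preceq G\preceq\frac54I$. For large $n$, and for all $n$ in the constant case, $\|G_n-G\|\le s^3$. Then (7) gives

$$\langle Gd,p\rangle\ge\big(\tfrac g2-36s^6\big)\|p\|^2-\big(5s+\tfrac1{16}\big)\|d\|^2.$$

This implies (8) for the inner product $\langle G\cdot,\cdot\rangle$. Returning to the original norm changes the factor $6$ of Lemma 2.2 to at most $8$. ∎

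Next we show that none of the three exponents can be improved. We construct orbits that rotate around the solution forever. For $\zeta=e^{i\theta}$, a sequence $u_n=\zeta^nx$ in a complex space satisfies $t_n=(1+\omega)u_{n+1}$, where

$$\omega=(1+\rho)\zeta^{-1}-\rho\zeta^{-2}-1.$$

A direct computation gives $|1+\omega|\ge1$ and

$$\operatorname{Re}\omega=-\frac12\Big(1-\frac{\rho+\rho^2}{|\zeta-\rho|^2}\Big)|\omega|^2\le-a_\rho|\omega|^2,\qquad a_\rho:=\frac{1-3\rho}{2(1-\rho)^2}. \tag{10}$$

For $0\le\rho\le1/4$ we have $2/9\le a_\rho\le1/2$.

**Lemma 3.3** *Let $j\in\{1,2,3\}$, $m=m_j$ and $0\le\rho\le1/4$. For $j=1,2$, put $h=1$ and $(\ell,\nu)=(7,1/60)$. For $j=3$, fix $h\in(0,1)$ and put $(\ell,\nu)=\big(\sqrt2+2h,\frac{1-h}{8a_\rho}\big)$.*

*There is $\sigma_0>0$, depending only on $h$, with the following property. For each $\sigma\in(0,\sigma_0]$, some problem in $\mathcal P_j(\ell\sigma,\nu\sigma^{2m})$ on $\mathbb R^4$ has the solution $0$, and (4) with $\lambda_n\equiv1$ has an orbit of constant positive norm on it. The bifunction $\tilde f$ can be taken $\nu\sigma^{2m}$-strongly monotone.*

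*Proof* Identify $\mathbb R^4$ with $\mathbb C^2$, with the real part of the Hermitian product as inner product. All $O$-terms refer to $\sigma\to0$ and are uniform in $\rho$ and in the vector $\xi$ below.

Let $c=1/4$ for $j=1,2$, and $c=1/(2\sqrt2a_\rho)<1.6$ for $j=3$. With $\theta=c\sigma^m/(1-\rho)$ we have

$$\omega=-ic\sigma^m-a_\rho c^2\sigma^{2m}+O(\sigma^{2m+1}). \tag{11}$$

For $\xi\in\mathbb C^2$ with $\|\xi\|\le2\sigma^m$, define

$$S=\sigma\begin{pmatrix}h&1\\1&3/h\end{pmatrix},\qquad M_0=\sigma\begin{pmatrix}-h&-1\\-1&i/\sqrt2\end{pmatrix},\qquad M=M_0+\xi e_1^T.$$

Then $S\succ0$, $\|M_0\|\le(\sqrt2+h)\sigma$, and

$$B=S+M=\begin{pmatrix}\xi_1&0\\\xi_2&B_{22}\end{pmatrix},\qquad B_{22}=\sigma\Big(\frac3h+\frac i{\sqrt2}\Big).$$

We look for points $p=(1,p_2)$, $v=p+b$ and $t=(1+\omega)p$ such that

$$t-v=Sv+Mt+w,\qquad t-p=Sp+Mv, \tag{12}$$

where $w$ will be a subgradient or a normal vector. These equations are equivalent to

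$$(I+S-M)b+w=-\omega Mp, \tag{13}$$

$$\xi=\omega p-B_{22}p_2e_2-Mb. \tag{14}$$

*Step 1: solving (13).* Put $k=(h,1)^T$, $K=\sigma^2/8$ and $\eta=(1+\omega)/|1+\omega|$. We prescribe $p_2$ and $w$ as in the table below. In each case (13) becomes a linear system for $b$. Its matrix is $I+O(\sigma)$ for $j=1,3$, and $\operatorname{diag}(1,2-i)+O(\sigma)$ for $j=2$. It therefore has a unique solution, continuous in $\xi$. The last column follows from $Me_1=-\sigma k+\xi$.

| $j$ | $p_2$ | $w$ | $b$ |
|---|---|---|---|
| 1 | $0$ | $(2\sigma(b_1-\omega),\,-K\eta)$ | $(3\sigma\omega,\ \sigma\omega+K)+O(\sigma^3)$ |
| 2 | $-ib_2$ | $(0,\,(1-i)b_2)$ | $\sigma\omega\,(1,\ \frac{2+i}5)+O(\sigma^4)$ |
| 3 | $0$ | $0$ | $\sigma\omega(I-S+M_0)k+O(\sigma^6)$ |

In all cases $b_1=O(\sigma^{m+1})$ and $\|b\|=O(\sigma^{m+1/2})$. By (11), and since $\operatorname{Im}k^T(M_0-S)k=\sigma/\sqrt2$,

$$\operatorname{Re}k^Tb=\Gamma_j\sigma^{2m-1}+O(\sigma^{2m}),\qquad\Gamma_1=\tfrac18,\quad\Gamma_2=\tfrac1{20},\quad\Gamma_3=\tfrac c{\sqrt2}.$$

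*Step 2: solving (14).* The right side of (14) is now a continuous function of $\xi$, equal to $\omega e_1+O(\sigma^{m+3/2})$. For small $\sigma$ it maps the ball $\|\xi\|\le2\sigma^m$ into itself. Brouwer's theorem gives a fixed point $\xi$.

This point satisfies $\xi_2=O(\sigma^{m+3/2})$ and $\xi_1=\omega+\sigma k^Tb-\xi_1b_1$. Hence

$$\operatorname{Re}\xi_1=(\Gamma_j-a_\rho c^2)\sigma^{2m}+O(\sigma^{2m+1}).$$

The coefficient is at least $\frac1{20}-\frac1{32}>\frac1{60}$ for $j=1,2$, and equals $1/(8a_\rho)$ for $j=3$. Since $|\xi_2|^2/\sigma=O(\sigma^{2m+2})$, for small $\sigma$ we obtain

$$\langle Bx,x\rangle\ge\big(\operatorname{Re}\xi_1-|\xi_2|^2/\sigma\big)|x_1|^2+\sigma|x_2|^2\ge\nu\sigma^{2m}\|x\|^2. \tag{15}$$

*Step 3: the problems.* Let

$$f_0(x,y)=\langle Mx,y-x\rangle+\tfrac12\langle Sy,y\rangle-\tfrac12\langle Sx,x\rangle.$$

This is an affine bifunction with $Q=S/2$ and $P-Q=M$, and $\|M\|\le\ell\sigma$ for small $\sigma$. It differs from $\langle Bx,y-x\rangle$ by $\frac12\langle S(y-x),y-x\rangle$. By (15), it is equivalent to a $\nu\sigma^{2m}$-strongly monotone bifunction.

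For $j=3$, take $f=f_0$ and $C=\mathbb C^2$.

For $j=2$, take $f=f_0$ and $C=\{y:|y_2|\le|v_2|\}$, where $v_2=(1-i)b_2\ne0$. Then $p$ is interior to $C$, and $w=(0,v_2)$ is normal to $C$ at $v$.

For $j=1$, take $C=\mathbb C^2$ and $f=f_0+\psi$, where

$$\psi(x,y)=\max\Big\{K|y_2|,\ \ \sigma|y_1-x_1|^2-\sigma^5-K\frac{\operatorname{Re}(\bar x_1y_2)}{\max\{1,|x_1|\}}\Big\}-K|x_2|.$$

This function is convex in $y$, and

$$0\le\psi(x,y)-K|y_2|+K|x_2|\le\sigma\|y-x\|^2.$$

So $f$ is equivalent to $\langle Bx,y-x\rangle+K|y_2|-K|x_2|$, and is of Lipschitz type with constant $\|M\|+4\sigma\le7\sigma$.

At $(x,y)=(t,v)$, the two entries of the maximum are $\sigma^4/64+o(\sigma^4)$ and $3\sigma^4/64+o(\sigma^4)$. The second is active, and its gradient in $y$ is $w$. At $(x,y)=(v,p)$, the entries are $0$ and $\sigma|b_1|^2-\sigma^5<0$. Thus $p$ minimizes $\psi(v,\cdot)$.

In all three cases $0$ solves the problem, and (12) states that $v=\Pi_1(t;t)$ and $p=\Pi_1(v;t)$. Finally, $\zeta C=C$ and $f(\zeta x,\zeta y)=f(x,y)$. Hence $u_n=\zeta^{n-2}p$ is an orbit of (4). ∎

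**Theorem 3.3** *There is an absolute constant $\kappa_0$ with the following property. Let $j\in\{1,2,3\}$, $m=m_j$, $0\le\rho\le1/4$, $\kappa\ge\kappa_0$ and*

$$\lambda L\ge150\,\kappa^{-1/(2m-1)}.$$

*Then, for some problem in $\mathcal P_j(L,\gamma)$ of dimension at most four, (4) with $\lambda_n\equiv\lambda$ has an orbit for which $\|u_n-u\|$ is positive and nondecreasing.*

*Proof* Let $\ell,\nu,\sigma_0$ be as in Lemma 3.3. We show that the conclusion holds whenever

$$s^{2m-1}\ge\frac{\ell^{2m}}{\nu\kappa}\qquad\text{and}\qquad\kappa\ge\frac1{\nu\sigma_0^{2m}}. \tag{16}$$

This suffices: taking $h=1/2$ when $j=3$, we have $\ell^{2m}/\nu\le60\cdot7^{2m}\le150^{2m-1}$ in all cases.

Define $\sigma$ by $\nu\sigma^{2m}=g$. The first inequality in (16) says that $\ell\sigma\le s$. If $\sigma\le\sigma_0$, divide the bifunction of Lemma 3.3 by $\lambda$. The resulting problem lies in $\mathcal P_j(L,\gamma)$ and has the required orbit.

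If $\sigma>\sigma_0$, then $s=\kappa g\ge1$. Take $f(x,y)=Lx(y-x)$ on $\mathbb R$. Here $u_{n+1}=(1-s+s^2)t_n$, and the orbit with $u_0=u_1=1$ is nondecreasing. ∎

Let $N_j$ be the smallest $n$ for which some constant stepsize guarantees

$$\|u_n-u\|\le\varepsilon\max\{\|u_0-u\|,\|u_1-u\|\}$$

for all problems in $\mathcal P_j(L,\gamma)$ and all starting points.

**Corollary 3.1** *For $0\le\rho\le1/4$, $0<\varepsilon\le1/2$ and sufficiently large $\kappa$, we have, up to absolute constants,*

$$N_1\asymp\kappa^{3/2}\log\tfrac1\varepsilon,\qquad N_2\asymp\kappa^{4/3}\log\tfrac1\varepsilon,\qquad N_3\asymp\kappa^{6/5}\log\tfrac1\varepsilon.$$

*Proof* Theorem 3.2 gives the upper bounds. By Theorem 3.3, a successful stepsize has $g<150\kappa^{-2m/(2m-1)}$, which is at most $1/4$ for large $\kappa$.

Take $f(x,y)=\gamma x(y-x)$ on $\mathbb R$ and $u_0=u_1=1$. If $u_n\ge(1-2g)u_{n-1}>0$, then $t_n\ge(1-g)u_n$, and so $u_{n+1}=(1-g+g^2)t_n\ge(1-2g)u_n$. Hence $u_n\ge e^{-4g(n-1)}$, which gives the lower bounds. ∎

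**Remark 3.2** In Lemma 3.3 the equivalent strongly monotone bifunction has Lipschitz-type constant $\|B\|=O(\sigma)$. Reformulating these problems therefore restores the order $\kappa\log(1/\varepsilon)$.

The loss can also be reduced without knowing $\tilde f$. Take $\lambda L=2^{-10}$, $p_0=t_n$, $p_{i+1}=\Pi_\lambda(p_i;t_n)$ and $u_{n+1}=p_k$, where $k\ge2$ and $2^{10(k-1)}\ge\kappa$. Lemma 2.1 gives $\|p_k-p_{k-1}\|\le2\cdot32^{1-k}\|d\|$. Then (9), with $b=p_{k-1}-p_k$, implies (8). For $\rho\le1/4$, this solves every problem in $\mathcal P_1(L,\gamma)$ with $O(\kappa\log(2\kappa)\log(1/\varepsilon))$ subproblems.

## 4 Application to affine problems and quadratic games

For $\mathcal P_1$ and $\mathcal P_2$ we have determined the thresholds only up to constant factors. For $\mathcal P_3$ the constant can be found exactly.

**Theorem 4.1** *Let $0\le\rho\le1/4$ and*

$$s_*=\left(\frac{32(1-3\rho)}{(1-\rho)^2\,\kappa}\right)^{1/5}.$$

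*For every $\varepsilon\in(0,1)$ and all sufficiently large $\kappa$, iteration (4) with $\lambda_n\equiv\lambda>0$ has the following properties.*

(i) *If $\lambda L\le(1-\varepsilon)s_*$, it converges $R$-linearly on every problem in $\mathcal P_3(L,\gamma)$, from all starting points.*

(ii) *If $\lambda L\ge(1+\varepsilon)s_*$, it has a nonconvergent orbit on some problem in $\mathcal P_3(L,\gamma)$.*

*Proof* Note that $s_*^5=64a_\rho/\kappa$. In Lemma 3.3 with $j=3$, we have $\ell^6/\nu\to64a_\rho$ as $h\to0$. Choose $h$ so that $\ell^6/\nu\le(1+\varepsilon)^5\,64a_\rho$. The argument following (16) then gives a one-dimensional unbounded orbit, a rotating orbit, or the case $s=1$. In the last case the scalar iteration is $u_{n+1}=t_n$ and its orbit stays at $1\neq u$. In each case the orbit does not converge to the solution, which is the sense of "nonconvergent" in (ii).

To prove (i), fix a problem with $u=0$. The map $(u_n,u_{n-1})\mapsto(u_{n+1},u_n)$ is linear. Its spectral radius is continuous in $\lambda$ and, by Theorem 3.2, is below $1$ for small $\lambda$. If (i) fails, the map has an eigenvalue $\zeta$ of modulus $1$ for some $s\le(1-\varepsilon)s_*$.

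We complexify, and in this proof $\langle\cdot,\cdot\rangle$ is the Hermitian product, linear in its first argument. By (6), there is a unit vector $p$ with

$$Bp=\omega(I+E)p.$$

All $O$-terms below have absolute constants, for small $s$. Put $\chi=\operatorname{Im}\langle Ep,p\rangle$. Taking the product with $p$ and using (10), we get

$$g\le\langle\Sigma p,p\rangle\le|\omega||\chi|-(1-2s^2)a_\rho|\omega|^2\le\frac{\chi^2}{4a_\rho(1-2s^2)}. \tag{17}$$

In particular, $\|Bp\|=O(|\omega|)=O(|\chi|)$ and $\langle\Sigma p,p\rangle=O(\chi^2)$.

Let $z=(I+S-M)^{-1}Mp$. Then $Ep=Mz$, $\|z\|\le2s$, and

$$\langle\Sigma z,z\rangle\le\langle(I+S)z,z\rangle=\langle M(p+z),z\rangle=O(s^2).$$

Using $M^*-M=2(\Sigma-B)$ and the Cauchy–Schwarz inequality for $\Sigma$, we obtain

$$\langle Mz,p\rangle=\langle z,Mp\rangle+O(s|\chi|),\qquad\langle z,Mp\rangle=\langle(I+S)z,z\rangle-\langle z,Mz\rangle.$$

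Hence $\chi=\operatorname{Im}\langle Mz,z\rangle+O(s|\chi|)$. It follows that $\chi=O(s^3)$ and $\chi=\operatorname{Im}\langle Mz,z\rangle+O(s^4)$. The real parts of $\langle Mz,p\rangle$ and $\langle Mp,z\rangle$ are both at least $\|z\|^2-O(s^3)$. Also $\operatorname{Im}\langle Mp,p\rangle=\operatorname{Im}\langle Bp,p\rangle=O(s^3)$.

For real $\alpha$, the number $\langle M(z+i\alpha p),z-i\alpha p\rangle$ has modulus at most $s(\|z\|^2+\alpha^2)$. Its imaginary part is

$$\operatorname{Im}\langle Mz,z\rangle+\alpha\operatorname{Re}\big(\langle Mp,z\rangle+\langle Mz,p\rangle\big)-\alpha^2\operatorname{Im}\langle Mp,p\rangle.$$

Choose $|\alpha|=\|z\|^2/s\le4s$, with the sign of the first term. This gives

$$|\chi|\le s\|z\|^2-\frac{\|z\|^4}s+O(s^4)\le\frac{s^3}4+O(s^4).$$

Now (17) yields $s/\kappa\le(1+O(s))s^6/(64a_\rho)$, that is, $s_*^5\le(1+O(s))s^5$. For large $\kappa$ this contradicts $s\le(1-\varepsilon)s_*$. ∎

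We finally show that the instability occurs in games, and that Step 2 does not prevent it. For players with costs $J_i$, the Nikaido–Isoda function is

$$f(x,y)=\sum_i\big[J_i(y^i,x^{-i})-J_i(x)\big].$$

The game is called strongly monotone if the operator $(\nabla_{x^i}J_i)_i$ is strongly monotone.

**Theorem 4.2** *Fix any $\lambda_1>0$, $\mu\in(0,1)$, $\rho\in[0,1/4]$ and summable $\tau_n\ge0$. There is a strongly monotone two-player quadratic game, with strategy spaces $\mathbb R^4$, such that Algorithm 3.1 applied to its Nikaido–Isoda function is unbounded for almost every $(u_0,u_1)$.*

*Proof* Repeat the construction of Lemma 3.3 with $j=3$ and $h=1/2$, replacing $\zeta$ by $(1+\sigma^7)\zeta$. Expansion (11) is unchanged, so (12) and (15) still hold. The iteration is complex linear, so $\zeta^{n-2}p$ is again an orbit, and now $|\zeta|>1$.

Put $\lambda=\lambda_1+\sum\tau_n$ and

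$$J_i(x)=\lambda^{-1}\Big[\tfrac12\langle Sx^i,x^i\rangle+\langle Mx^{3-i},x^i\rangle\Big],\qquad i=1,2.$$

The operator of this game acts as $(S+M)/\lambda$ on $\{x^1=x^2\}$, and as $(S-M)/\lambda$ on the orthogonal complement. The first is strongly monotone by (15). So is the second for small $\sigma$, because the Hermitian part of $S-M$ is

$$\sigma\begin{pmatrix}1&2\\2&6\end{pmatrix}+O(\sigma^3).$$

The Nikaido–Isoda function is affine, with $\lambda L=\|M\|\le3\sigma$. On $\{x^1=x^2\}$, iteration (4) with stepsize $\lambda$ is the one constructed above.

Take $3\sigma\le\mu$. By Remark 3.1, the stepsizes do not depend on the iterates and tend to $\lambda$. Let $X_n=(u_n,u_{n-1})$ if $\rho>0$, and $X_n=u_n$ if $\rho=0$. Then $X_{n+1}=T_nX_n$, where $T_n\to T$ and $T$ has spectral radius above $1$. Each $T_n$ is invertible for small $\sigma$, since the map $t_n\mapsto u_{n+1}$ is $I+O(\sigma)$.

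Split $X=X^++X^-$ according to the eigenvalues of $T$ of modulus $>1$ and $\le1$. For some $\epsilon>0$ and suitable norms,

$$\|TX^+\|\ge(1+3\epsilon)\|X^+\|,\qquad\|TX^-\|\le(1+\epsilon)\|X^-\|.$$

Use the maximum of the two norms on the whole space. Once $\|T_n-T\|\le\epsilon$, the map $T_n$ preserves the cone $\|X^-\|\le\|X^+\|$ and expands it by a factor of at least $1+2\epsilon$. By invertibility, some initial value has an unbounded orbit. The initial values with bounded orbits therefore form a proper linear subspace. ∎

## 5 Illustrations

We indicate how the results apply to the two reformulated models of Hai et al. (2024). No computations are involved. Below, $\mathbf 1$ is the vector of ones.

**Example 1** The electricity market model has a compact feasible set and the bifunction

$$f(x,y)=\langle Px+Qy+r,y-x\rangle+c(y)-c(x).$$

Here $Q\succeq0$, $P-Q=2\,\mathbf 1\mathbf 1^T$, and the cost $c$ is strongly convex with modulus $\gamma=0.01$. Thus $f$ is monotone, and it is equivalent to the strongly monotone bifunction $f(x,y)-\frac\gamma2\|y-x\|^2$. By Theorem 3.1, Algorithm 3.1 converges $R$-linearly on $f$ itself, for every initial stepsize and every $\rho\le(1-\mu)/15$.

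**Example 2** In the river basin pollution game, $P-Q=0.01(\mathbf 1\mathbf 1^T-I)$ is indefinite, so $f$ is not monotone. However,

$$P+Q=0.01\,\mathbf 1\mathbf 1^T+\operatorname{diag}(0.03,0.11,0.03)\succeq0.03\,I.$$

The problem lies in $\mathcal P_2(0.02,0.02)$. It has $\kappa=1$, so Theorem 3.2 restricts $\lambda L$ only by an absolute constant. The loss described by Theorem 3.3 concerns ill-conditioned problems of the same affine, constrained form.
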